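# Homophily and Common Causes Cannot Imitate Sparse Contagion in Long Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether contagion can be established by observing one population, with no model of how ties form, how latent traits act over time, or what external causes people share. We assume only that people without ties would behave as independent draws from some unknown, possibly random, distribution. Under this assumption we give a finite-sample lower confidence limit for the share of behavior caused by ties. The limit does not use the network. It rests on a replication inequality: without contagion, if one random half of the population predicts a fraction $a$ of some held-out people, then both halves predict a fraction at least about $a^2$. We prove that, with $n$ people and $C\log n$ waves, the limit is bounded away from zero for every noisy Markov contagion of non-negligible strength with boundedly many friends per person and no dominant hubs. The response rules may be nonlinear, different for every person, and driven by unobserved shocks. We also show that order $\log n$ waves are necessary, and that recording the network cannot help.

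## 1 Introduction: "Would someone else have done just as well?"

Whatever Ben does this week, Ada tends to do next week. She may be copying him. They may both be following a fashion which reaches him first. Or they may share a temperament which made them friends, and which makes them react to the same news at different speeds. Shalizi and Thomas (2011) showed that looking at Ada and Ben cannot settle the matter, because their tie carries information about their hidden traits.

That paper proposed two ways forward which need no model of the network. One (its §4.1) was to ignore the ties, cut the population into random halves, and predict one half from the other. The authors argued that this should succeed exactly when there is contagion. The other (§4.2) was to look for a bound on contagion which excludes zero. Neither was turned into a procedure for a single population, and the first has an obvious difficulty. If there is an unobserved common cause, then each half helps to measure it, so the halves predict each other without any contagion.

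We show that both proposals can be carried out, even with arbitrary common causes. The thing to ask is whether a successful prediction *replicates*. If Ben predicts Ada only because he is a certain kind of person, then someone else of his kind would do as well, and such a person is as likely to turn up in one half as in the other. If Ada copies Ben, she also copies his private accidents, and nobody can stand in for him. Our results are as follows.

1. There is a lower confidence limit for the share of behavior caused by ties which is valid under arbitrary latent homophily, tie formation and common causes (Theorem 1).
2. With $C\log n$ waves, this limit is bounded away from zero over a large nonparametric class of contagions (Theorem 2 and its corollaries). No combination of homophily and common causes can reproduce their data, even approximately.
3. With $c\log n$ waves, no valid method can do this, whether or not it sees the network (Theorem 3).

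Earlier responses to the confounding problem restrict the rival explanations. McFowland and Shalizi (2023) assume a block or latent-space model in which the hidden traits can be recovered. Egami and Tchetgen Tchetgen (2024) use negative controls with a completeness condition. VanderWeele (2011) and Clark (2026) ask the analyst to limit the strength of the confounding. Tests and estimators which dispense with the network have been developed within panel regression models (de Paula, Rasul and Souza 2025; Boot and Juodis 2026; Cai, Li and Guo 2026).

Closest in aim are Ver Steeg and Galstyan (2013), who allow arbitrary traits and ties and obtain lower bounds on contagion. They need only a few waves. However, their null hypothesis makes each person a time-homogeneous Markov chain, and they point out that common external causes can also violate it. We remove that restriction from the null altogether.

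Closest in method is Hutter (2022), who tests whether shuffled data are i.i.d. by noting that multiplicities must then look like Poisson mixtures. The same thought underlies photon antibunching (Kimble, Dagenais and Mandel 1977). Hutter's tests need exact repetitions, which long noisy histories do not supply. That finite exchangeable sequences need not be mixtures of i.i.d. ones is classical (Diaconis and Freedman 1980). That dynamics can be learned from logarithmically many steps without mixing assumptions is known from Bresler, Gamarnik and Shah (2018), and our Lemma 2 is in that spirit. To our knowledge, the replication inequality of Lemma 1 and the proof that contagion must violate it are new.

Section 2 builds the confidence limit, Section 3 proves that it detects contagion, and Section 4 shows what cannot be improved.

### 1.1 Notation, Terminology, Conventions

There are $n\ge3$ people, observed at waves $t=0,\dots,T$, with $T\ge1$. The behaviors $Y_i(t)\in\{0,1\}$ form an array $Y$ with one row per person. The network is $A$. The *environment* $U$ collects all external causes, past and future, and is unobserved.

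Let $Y^0$ be the array which would have arisen had all ties been disabled from the start, with the environment, traits and private noise unchanged. Write $\operatorname{dist}(y,y')$ for the fraction of entries in which two arrays differ. Our target is

$$\Theta=\operatorname{dist}(Y,Y^0).$$

A process is *contagion-free* if $Y=Y^0$. In the causal graph of Shalizi and Thomas, ties act only by transmitting behavior, so $\Theta$ is the share of behavior due to contagion. If friends' traits also acted directly, $\Theta$ would include that effect.

**Assumption 1.** Given $U$, the rows of $Y^0$ are independent and identically distributed.

This holds whenever people, with their traits and private noise, are independent draws from a population whose make-up may depend on $U$. The traits may have any dimension and act differently at every wave. The network may be any function of everybody's traits. A procedure is *valid* if its guarantee holds for every joint law of $(U,Y^0,A,Y)$ which satisfies Assumption 1.

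For a time series $u$ we put $\|u\|^2=T^{-1}\sum_{t=1}^Tu(t)^2$. We use four standard facts.

- *Bounded differences* (McDiarmid 1989). If a function of $m$ independent variables moves by at most 1 when one of them is changed, each of its tails at distance $u$ from the mean has probability at most $e^{-2u^2/m}$. For a function of a uniform permutation of $n$ objects which moves by at most $c$ under a transposition, the bound is $e^{-u^2/(2nc^2)}$.
- *Azuma (1967).* A sum of $T$ martingale differences bounded by $c$ exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2Tc^2)}$.
- *Efron and Stein (1981).* If $f$ is a function of independent $W$ and $W'$, then $\operatorname{Var}f\le \mathbb E\operatorname{Var}(f\mid W)+\mathbb E\operatorname{Var}(f\mid W')$.
- *Turán (1941).* A graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$.

## 2 How Homophily and Common Causes Replicate

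### 2.1 Predicting from Random Halves

Let $m=\lfloor n/3\rfloor$. Uniformly at random, and independently of everything else, choose three disjoint groups of size $m$: the *egos* $I$ and the two *halves* $H$ and $H'$.

Fix an array $y$, a *budget* $k$, and a *dictionary* $e_1,\dots,e_R$ of binary time series, possibly with $R=0$. The dictionary is a guess at the external shocks. A *predictor* for person $i$, *consulting* a set $B$ of at most $k$ other people, is a series

$$h(t)=\varphi\big(y_i(t-1),\,y_B(t-1),\,e_S(t)\big),$$

where $S$ is a set of at most $k$ dictionary entries and $\varphi$ is any function with values in $[0,1]$. Let $\Lambda_i(B)$ be the least value of $\|y_i-h\|^2$ over such predictors. The *gain* from consulting $B$ is

$$G_i(B)=\Lambda_i(\emptyset)-\Lambda_i(B).$$

Fix a level $g>0$. A set $J$ of egos is *explained by* $H$ if there are pairwise disjoint sets $B_i\subset H$, $i\in J$, each with $G_i(B_i)\ge g$. Disjointness stops one informative person from being counted many times. Define

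$$a=\frac1m\max\{|J|:J\text{ is explained by }H\},$$

$$b=\frac1m\max\{|J|:J\text{ is explained by }H\text{ and also by }H'\}.$$

Two toy populations show what these numbers do. In the first there are $n$ hidden fashions, and each person picks one at random and follows it, early or late. Late followers are predicted by early ones. But finding a suitable early follower in $H$ makes it no harder to find one in $H'$, so $b$ is at least about $a^2$.

In the second, people come in pairs and noisily copy their partners. A third of the egos have their partner in $H$, and nobody has a partner in both halves. So $a\approx1/3$ while $b\approx0$.

### 2.2 The Replication Inequality

The first toy population is typical of everything that can happen without contagion.

**Lemma 1.** *Suppose the rows of the array are i.i.d., with any distribution. For every fixed dictionary, budget, level and $\epsilon>0$,*

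$$\mathbb P(a^2-b\ge3\epsilon)\le2m\,e^{-2\epsilon^2m}.$$

*Proof.* Condition on the split and on the egos' rows. The two halves are then independent samples of size $m$ from one distribution.

For $J\subset I$, let $\nu_J(H)$ be the size of the largest subset of $J$ explained by $H$. Changing one row of $H$ affects at most one of the disjoint sets $B_i$, so it moves $\nu_J$ by at most 1.

Fix $\lambda\ge0$, and call $J$ *poor* if $\mathbb E\nu_J(H)\le\lambda m$. Subsets of poor sets are poor. Let $J^*(H)$ be a largest poor set explained by $H$, with ties broken by a fixed rule. Its size also moves by at most 1 when one row of $H$ changes.

The set $J^*(H)\cap J^*(H')$ lies in $J^*(H)$ and is explained by $H'$. Since $J^*(H)$ is poor and independent of $H'$,

$$\lambda m\ \ge\ \mathbb E\,|J^*(H)\cap J^*(H')|\ =\ \sum_{i\in I}\mathbb P\big(i\in J^*(H)\big)^2\ \ge\ \frac{(\mathbb E|J^*(H)|)^2}{m}.$$

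Thus $\mathbb E|J^*(H)|\le\sqrt\lambda\,m$, and bounded differences gives

$$\mathbb P\big(|J^*(H)|\ge(\sqrt\lambda+\epsilon)m\big)\le e^{-2\epsilon^2m}.\tag{1}$$

If $a^2-b\ge3\epsilon$, then $a=j/m$ for some integer $j$ with $\epsilon m\le j\le m$. Fix such a $j$ and take $\lambda=(j/m-\epsilon)^2$. Let $J(H)$ be a largest set explained by $H$. When $a=j/m$ and the event in (1) fails, $J(H)$ is not poor. Bounded differences, applied to $H'$ given $H$, then shows that with conditional probability at least $1-e^{-2\epsilon^2m}$,

$$b\ \ge\ \nu_{J(H)}(H')/m\ >\ \lambda-\epsilon\ \ge\ a^2-3\epsilon.$$

Each $j$ therefore contributes at most $2e^{-2\epsilon^2m}$. ∎

### 2.3 A Bound on Contagion

The error probability in Lemma 1 is exponentially small, so we can afford to try every possible history of shocks. Fix $\alpha\in(0,1)$ and put

$$\epsilon_R=\sqrt{\frac{R(T+1)+\log(n^3/\alpha)}{2m}}.$$

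Say that an array *passes* if $a^2-b<3\epsilon_R$ for every $R\ge0$, every dictionary of $R$ series, every budget $k\in\{1,\dots,n\}$ and every level $g\in\{1/n,2/n,\dots,1\}$. The all-zero array passes, so we may define

$$\widehat\Theta=\min\{\operatorname{dist}(Y,y):y\text{ passes}\}.$$

This is the least amount of editing which makes the data replicate. It involves no tuning parameter and no network data.

**Theorem 1.** *Under Assumption 1, for all $n$ and $T$,*

$$\mathbb P(\widehat\Theta\le\Theta)\ge1-\alpha.$$

*In particular, declaring contagion when $\widehat\Theta>0$ is a valid test of level $\alpha$.*

*Proof.* Condition on $U$. By Lemma 1, the probability that $Y^0$ does not pass is at most

$$\sum_{R\ge0}2^{RT}\,n^2\cdot2m\,e^{-R(T+1)}\frac{\alpha}{n^3}\ \le\ \frac{2\alpha}3\sum_{R\ge0}(2/e^2)^R\ \le\ \alpha.$$

When $Y^0$ passes, $\widehat\Theta\le\operatorname{dist}(Y,Y^0)=\Theta$. ∎

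For a sense of scale, $n=50{,}000$ and $\alpha=0.05$ give $3\epsilon_0\approx0.098$, while the copying pairs have $a^2-b\approx1/9$.

## 3 How Contagion Fails to Replicate

The pairs were easy because nobody had a substitute. In general, Ada may have several friends, strangers may resemble those friends, and two disjoint groups may both predict her quite well. We must show that replication nevertheless breaks down somewhere.

The idea is that two disjoint groups cannot both predict Ada *as well as her actual friends do*, since each friend's private noise is missed by at least one group. So anyone whose prediction replicates at one level is truly predictable at a higher level. Some of those people have all their friends in $H$, and their predictions must replicate at the higher level too. This cannot go on forever, because gains are bounded.

### 3.1 Sparse Contagion Is Detectable

Throughout this section we condition on the traits, the network, the environment and $Y(0)$, all of which are arbitrary. The following conditions are needed only for power.

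**(C1)** Given the history through wave $t-1$, the $Y_i(t)$ are independent, and equal 1 with probabilities

$$p_i(t)=f_i\big(Y_i(t-1),\,Y_{N_i}(t-1),\,E_{S_i}(t)\big).$$

Here $N_i$ is the set of $i$'s friends, $E_1,\dots,E_R$ are arbitrary unobserved binary shock series, $S_i$ is the set of shocks which act on $i$, and the rules $f_i$ are arbitrary.

**(C2)** Let $F_j=\{i:j\in N_i\}$ be the set of $j$'s followers. For a constant $D\ge1$, we have $|S_i|\le D$ for all $i$, $\sum_i|N_i|^2\le Dn$ and $\sum_j|F_j|^2\le Dn$.

Let $\mathcal G_{it}$ be generated by the history through wave $t-2$ together with $Y_i(t-1)$. Define

$$\Phi_i=\frac1T\sum_{t=2}^T\operatorname{Var}\big(p_i(t)\mid\mathcal G_{it}\big),$$

$$V_i=\min_\varphi\frac1T\sum_{t=1}^T\Big(p_i(t)-\varphi\big(Y_i(t-1),E_{S_i}(t)\big)\Big)^2.$$

Thus $V_i$ is all the variation in $i$'s propensity which has to be attributed to friends, and $\Phi_i$ is the variation due to their latest private noise.

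**Theorem 2.** *For all $s\in(0,1]$ and $K,D\ge1$ there are $\delta>0$ and $C<\infty$ with the following property. Suppose that (C1) and (C2) hold, and that*

$$n\ge C,\qquad T\ge C\log n,\qquad R(T+1)+\log(n^3/\alpha)\le\delta n.\tag{2}$$

*Then, with probability at least $1-1/n$, the two conditions*

*(i) $n^{-1}\sum_i\Phi_i\ge s$,*

*(ii) $V_i\le K\Phi_i+\delta$ for all but $\delta n$ people,*

*together imply $\widehat\Theta\ge\delta$.*

Condition (i) says that there is some contagion. Condition (ii) says that a fixed share of what friends convey is new. It is automatic when people have boundedly many friends and those friends are noisy.

To state this, let $r_i(t)$ be the largest change in $p_i(t)$ which could be made by manipulating the friends' behavior at wave $t-1$. That is, $r_i(t)$ is the maximum minus the minimum of $f_i$ over $Y_{N_i}(t-1)$, with its other arguments at their actual values.

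**Corollary 1.** *Assume (C1) and (C2). Suppose that $|N_i|\le d$ for all $i$, and that $p_j(t)\in[\eta,1-\eta]$, with $\eta>0$, for everyone who has a follower. For each $\beta>0$ there are $\delta>0$ and $C$, depending only on $(d,D,\eta,\beta)$, such that under (2), with probability at least $1-1/n$,*

$$\frac1{nT}\sum_{i,t}r_i(t)\ge\beta\quad\Longrightarrow\quad\widehat\Theta\ge\delta.$$

This covers noisy versions of threshold, majority, logistic, voter and anti-conformist rules, in any mixture and however strong. It requires no stationarity, mixing or monotonicity. When $T$ is of order $\log n$, it allows order $n/\log n$ different hidden shock series.

Together with Theorem 1, Corollary 1 is a rigorous form of the random-halves claim: the test rarely fires without contagion, and almost always fires with it. Unbounded degrees are allowed too.

**Corollary 2.** *Assume (C1) and (C2) with no shocks. Suppose that $p(t)=c+\Gamma Y(t-1)$, with all entries in $[\eta,1-\eta]$, that $\Gamma$ has operator norm at most $\lambda<1$, and that $n^{-1}\sum_{i\ne j}\Gamma_{ij}^2\ge\beta>0$. There are $\delta>0$ and $C$, depending only on $(D,\eta,\lambda,\beta)$, such that for fixed $\alpha$ we have $\mathbb P(\widehat\Theta\ge\delta)\to1$ as $n\to\infty$ with $T\ge C\log n$.*

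### 3.2 Friends Have No Substitutes

From now on the dictionary is the true one, $E_1,\dots,E_R$. This is legitimate because a passing array must satisfy the inequality for every dictionary.

**Lemma 2.** *For every budget $k$ and $\epsilon\in(0,1)$ there is a $C$ such that, if (C1) holds, $R\le n$ and $T\ge C\log n$, the following is true with probability at least $1-1/(2n)$. For all $i$, and all predictors $h,h'$ for $i$ computed from $Y$,*

$$\Big|\,\|Y_i-h\|^2-\|Y_i-p_i\|^2-\|p_i-h\|^2\Big|\le\epsilon,\tag{3}$$

*and, if $h$ and $h'$ consult disjoint sets,*

$$\|p_i-h\|^2+\|p_i-h'\|^2\ge\Phi_i-\epsilon.\tag{4}$$

*Proof.* First fix $i$ and the rules defining $h$ and $h'$. The expression inside the absolute value in (3) equals

$$\frac2T\sum_t\big(Y_i(t)-p_i(t)\big)\big(p_i(t)-h(t)\big),$$

an average of martingale differences bounded by 2.

For (4), let $t\ge2$ and let $B$ be the set consulted by $h$. Put $W=Y_B(t-1)$, and let $W'$ list the behaviors at wave $t-1$ of everybody outside $B\cup\{i\}$. Given $\mathcal G_{it}$, the vectors $W$ and $W'$ are independent. Moreover $h(t)$ is a function of $W$, and $h'(t)$ is a function of $W'$.

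Set $Z_t=(p_i(t)-h(t))^2+(p_i(t)-h'(t))^2$. Conditional means minimize squared error, so the Efron–Stein inequality gives

$$\operatorname{Var}\big(p_i(t)\mid\mathcal G_{it}\big)\le\mathbb E[Z_t\mid\mathcal G_{it}].$$

The fields $\mathcal G_{it}$ increase with $t$, and $Z_t$ is $\mathcal G_{i,t+1}$-measurable. So the $Z_t-\mathbb E[Z_t\mid\mathcal G_{it}]$ are also martingale differences bounded by 2.

By Azuma's inequality, each of (3) and (4) holds with $\epsilon/2$ in place of $\epsilon$, except with probability at most $2e^{-T\epsilon^2/32}$.

Now round the values of the rules down to multiples of $\epsilon/20$. This moves the expressions in (3) and (4) by at most $\epsilon/2$. There are at most $C'n^{4k+1}$ choices of $i$ and of two rounded predictors, where $C'$ depends only on $k$ and $\epsilon$. A union bound finishes the proof. ∎

### 3.3 Climbing the Levels

*Proof of Theorem 2.* We first fix the constants. Put

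$$\epsilon=\frac s{240K},\qquad g_\ell=\frac s5+\frac{\ell s}{20K},$$

and let $L$ be the least integer with $g_L>1$. For $0<x\le1$ put

$$d(x)=\lceil2D/x\rceil,\qquad\psi(x)=\frac{x^2\,4^{-d(x)-1}}{16(1+2D)}.$$

Let $x_0=s/2$ and $x_{\ell+1}=\psi(x_\ell)^2/8$. The sequence $x_\ell$ decreases, and $\psi$ is increasing. Take the budget $k=d(x_L)$, which is at least $D$. Choose $\delta>0$ so that

$$4(k+2)\sqrt\delta\le\epsilon,\qquad32\sqrt\delta\le\psi(x_L)^2.\tag{5}$$

Finally, take $C$ large enough for Lemma 2 and for the requirements on $n$ below, which include $m-k\ge n/4$ and $n\ge1/\epsilon$.

For a set $B$, let $\operatorname{ex}_i(B)$ be the least value of $\|p_i-h\|^2$ over predictors $h$ which consult $B$ and are computed from $Y$. Put

$$G_i^*=\operatorname{ex}_i(\emptyset),\qquad Q_\ell=\{i:G_i^*\ge g_\ell\}.$$

Then $G_i^*\le V_i\le1$, so $Q_L$ is empty. Also $\operatorname{ex}_i(N_i)=0$ whenever $|N_i|\le k$. The sets $Q_\ell$ do not depend on the random split.

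**Step 1: many people have all their friends in $H$.** Condition on $Y$, and consider any $\ell<L$ with $|Q_\ell|\ge x_\ell n$. Write $x=x_\ell$. By (C2), at most $xn/2$ people have more than $d(x)$ friends. Discard them from $Q_\ell$.

Join two of the remaining people $i,i'$ if $\{i\}\cup N_i$ meets $\{i'\}\cup N_{i'}$. Person $j$ belongs to at most $|F_j|+1$ such sets, so the number of edges is at most

$$\sum_j\binom{|F_j|+1}2\le\sum_j|F_j|^2\le Dn.$$

By Turán's theorem, we can select at least $x^2n/(4(1+2D))$ of these people whose sets $\{i\}\cup N_i$ are pairwise disjoint.

Call a selected person *well placed* if $i\in I$ and $N_i\subset H$. This has probability at least $4^{-d(x)-1}$, so the expected number of well-placed people is at least $4\psi(x)n$. Exchanging two people in the split changes that number by at most 2. It is therefore at least $2\psi(x)n$, except with probability $e^{-\psi(x)^2n/2}$.

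For large $n$, with probability at least $1-1/n$, this conclusion holds for all such $\ell$ and the conclusions of Lemma 2 hold as well. The rest of the argument is deterministic on that event. Assume (i) and (ii), and suppose for contradiction that some passing array $y$ has $\operatorname{dist}(Y,y)<\delta$.

**Step 2: gains in the edited array.** Call a person *damaged* if they violate the inequality in (ii), or if their rows in $y$ and $Y$ differ in more than $\sqrt\delta\,(T+1)$ places. At most $2\sqrt\delta\,n$ people are damaged.

Suppose that $i$ and all members of $B$ are undamaged. Replacing $Y$ by $y$ alters at most $(k+2)\sqrt\delta\,(T+1)$ terms in the loss of any prediction rule for $i$ consulting $B$. Each term lies in $[0,1]$. So the gain moves by at most $4(k+2)\sqrt\delta\le\epsilon$. Combining this with (3), the gains computed from $y$ satisfy

$$\big|G_i(B)-G_i^*+\operatorname{ex}_i(B)\big|\le3\epsilon.\tag{6}$$

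Now let $B$ and $B'$ be disjoint sets of undamaged people, each of size at most $k$. By (4), (ii) and $\delta\le\epsilon$,

$$\operatorname{ex}_i(B)+\operatorname{ex}_i(B')\ \ge\ \Phi_i-\epsilon\ \ge\ G_i^*/K-2\epsilon.$$

Averaging (6) over $B$ and $B'$ gives

$$\min\{G_i(B),G_i(B')\}\le\Big(1-\frac1{2K}\Big)G_i^*+4\epsilon.\tag{7}$$

**Step 3: the first level.** Since $\Phi_i\le1$, condition (i) gives at least $sn/2$ people with $\Phi_i\ge s/2$. Apply (4) with $h=h'$ consulting nobody. For these people it gives $G_i^*\ge(\Phi_i-\epsilon)/2\ge s/5$. Hence $|Q_0|\ge x_0n$.

**Step 4: from one level to the next.** Suppose that $\ell<L$ and $|Q_\ell|\ge x_\ell n$, and write $\psi=\psi(x_\ell)$. Choose a multiple $g$ of $1/n$ in $[g_\ell-4\epsilon,\,g_\ell-3\epsilon]$. Compute $a$ and $b$ from $y$ at this level.

Step 1 supplies $2\psi n$ well-placed people. Each damaged person lies in at most one of their sets $\{i\}\cup N_i$. By (5), at least $\psi n$ of those sets contain no damaged person. For each of them, (6) gives $G_i(N_i)\ge g_\ell-3\epsilon\ge g$. Therefore $a\ge\psi$.

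By (2), $\epsilon_R\le\sqrt{2\delta}$. Since $y$ passes,

$$b>\psi^2-3\sqrt{2\delta}.$$

Take $bm$ egos explained by both halves, with their sets $B_i\subset H$ and $B_i'\subset H'$. The sets $\{i\}\cup B_i\cup B_i'$ are pairwise disjoint, so at most $2\sqrt\delta\,n$ of them contain a damaged person. For every other such ego, (7) gives $(1-1/(2K))\,G_i^*\ge g_\ell-8\epsilon$, and so

$$G_i^*\ \ge\ (g_\ell-8\epsilon)\Big(1+\frac1{2K}\Big)\ \ge\ g_\ell+\frac s{10K}-12\epsilon\ =\ g_{\ell+1}.$$

These egos all belong to $Q_{\ell+1}$. Using $m\ge n/4$ and (5),

$$|Q_{\ell+1}|\ \ge\ bm-2\sqrt\delta\,n\ \ge\ \Big(\frac{\psi^2}4-4\sqrt\delta\Big)n\ \ge\ \frac{\psi^2}8\,n\ =\ x_{\ell+1}n.$$

By induction $|Q_L|\ge x_Ln>0$, although $Q_L$ is empty. So no passing array lies at distance less than $\delta$ from $Y$. ∎

### 3.4 Checking the Conditions

*Proof of Corollary 1.* Let $t\ge2$. Given $\mathcal G_{it}$, every configuration of the friends' behaviors has probability at least $\eta^d$. Two configurations give values of $p_i(t)$ which differ by $r_i(t)$. The conditional variance is therefore at least $\eta^dr_i(t)^2/2$, and

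$$\Phi_i\ge\frac{\eta^d}2\Big(\|r_i\|^2-\frac1T\Big).$$

Taking $\varphi$ to be the midpoint of the range of $f_i$ over the friends' behaviors gives $V_i\le\|r_i\|^2/4$. So (ii) holds for everybody, with $K=\eta^{-d}$, once $T\ge1/\delta$.

If the average of $r_i(t)$ is at least $\beta$, the average of $\|r_i\|^2$ is at least $\beta^2$. So (i) holds with $s=\eta^d\beta^2/4$ once $T\ge2/\beta^2$. Enlarging $C$ secures both requirements on $T$. ∎

*Proof of Corollary 2.* Let $\gamma_i$ be row $i$ of $\Gamma$ with its diagonal entry set to zero, and write $|\cdot|$ for Euclidean length. Then $|\gamma_i|\le1$. For $T\ge2$, conditional independence gives $\Phi_i\ge\eta|\gamma_i|^2/4$. This proves (i) with $s=\eta\beta/4$.

For (ii), let $\mu=(\mathrm{Id}-\Gamma)^{-1}c$ and $\xi(t)=Y(t)-p(t)$. Then

$$Y(t-1)-\mu=\Gamma^{t-1}\big(Y(0)-\mu\big)+\sum_{l=0}^{t-2}\Gamma^l\xi(t-1-l),\tag{8}$$

and $V_i$ is at most the time average of $\big(\gamma_i\cdot(Y(t-1)-\mu)\big)^2$.

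Let $w_i^2$ be the time average of $\big(\gamma_i\cdot\Gamma^{t-1}(Y(0)-\mu)\big)^2$. Since $(\mathrm{Id}-\Gamma)(Y(0)-\mu)=Y(0)-p(1)$, we have $|Y(0)-\mu|\le\sqrt n/(1-\lambda)$. The matrix with rows $\gamma_i$ has norm at most 2. Summing a geometric series gives $n^{-1}\sum_iw_i^2=O(1/T)$.

For a fixed unit vector $v$, the variable $v\cdot\xi(t)$ has conditional second moment at most $1/4$ and conditional fourth moment at most 1. Hence $\|v\cdot\xi\|^2\le1/4+Z$, where $Z$ is an average of martingale differences with $\mathbb EZ^2\le1/T$.

Apply this in the direction of $(\Gamma^\top)^l\gamma_i$, a vector of length at most $\lambda^l|\gamma_i|$, and call the resulting variable $Z_{il}$. The triangle inequality in (8) gives

$$\sqrt{V_i}\le\frac{|\gamma_i|}{2(1-\lambda)}+\zeta_i,\qquad\zeta_i=w_i+\sum_{l\ge0}\lambda^l|Z_{il}|^{1/2}.$$

Thus $V_i\le K\Phi_i+2\zeta_i^2$ with $K=2/(\eta(1-\lambda)^2)$, while $n^{-1}\sum_i\mathbb E\zeta_i^2=O(T^{-1/2})$. By Markov's inequality, (ii) holds with probability tending to one. ∎

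## 4 What No Method Can Do

One might hope to do better by recording the network, or to manage with fewer waves. Both hopes fail. Let $M=2^{T+1}$ be the number of possible rows. We take people to be labelled at random, so that the rows of $Y$ are exchangeable.

For the last part of the next theorem we need a slight modification of a process, which we call *masking*. Each person independently becomes a *bystander* with probability $1/\log n$. Bystanders have no ties. They draw their rows independently from a distribution $\pi$, which is part of the environment and is uniform on the simplex of distributions over rows. Everybody else runs the original process among themselves.

If people are independent draws in the original process, they remain so after masking. In terms of (C1), masking adds $2^T$ shock series, one of which each bystander copies.

**Theorem 3.**

*(a) Given any process and any valid level-$\alpha$ test based on $(A,Y)$, there is a valid level-$\alpha$ test based on $Y$ alone with the same power against that process.*

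*(b) For any process, any valid lower confidence limit $\widetilde\Theta(A,Y)$ of level $1-\alpha$, and any $x>0$,*

$$\mathbb P(\widetilde\Theta>x)\le\alpha+\min\Big\{\frac1{2x}\sqrt{\frac Mn},\ \exp\big(-2n(x-1/e)_+^2\big)\Big\}.$$

*(c) If $M\le n^{1/5}$, then for any masked process the law of $(A,Y)$ is within total variation distance $O(n^{-1/10}\log n)$ of the law under some contagion-free process satisfying Assumption 1. So no valid test has power above $\alpha+o(1)$ against it.*

When $M\le n^{1/5}$, masking preserves the hypotheses of Corollary 1 other than $T\ge C\log n$, up to a factor $1-o(1)$ in $\beta$. So order $\log n$ waves are both necessary and sufficient for detection over that class.

Part (b) needs no masking. With $T\le(1-\epsilon)\log_2n$, every valid limit is $o(1)$, apart from its allowed error probability, for every process. Even with unlimited waves, no share above $1/e$ can be certified, so in general we must be content with bounds.

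*Proof.* (a) Let $q(\cdot\mid y)$ be the conditional law of $A$ given $Y=y$ under the given process. The new test simulates a network from $q(\cdot\mid Y)$ and then applies the old test. Its power against the given process is unchanged.

To check its level, take any contagion-free process, regard each person's row as their latent trait, and form ties from these traits according to $q$. This is again a contagion-free process satisfying Assumption 1, so the old test rejects with probability at most $\alpha$.

(b) We build another joint law with the same observables and a small $\Theta$. Let the environment be the multiset of rows of $Y$, with its actual law, and let $n_v$ be the multiplicity of row $v$. Draw the rows of $Y^0$ from this multiset with replacement, obtaining multiplicities $n_v'$. Assumption 1 holds.

Next, arrange the original multiset into an array $Y$ which agrees with $Y^0$ in as many rows as possible, choosing uniformly among the best arrangements. By symmetry this array is uniformly ordered given the multiset, so it has the correct law. Attach $A$ using $q$.

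In the new model $\Theta\le(2n)^{-1}\sum_v|n_v-n_v'|$. Since $n_v'$ has conditional mean $n_v$ and variance at most $n_v$,

$$\mathbb E\Theta\le\frac1{2n}\,\mathbb E\sum_v\sqrt{n_v}\le\frac12\sqrt{\frac Mn}.$$

Also, $n\Theta$ is at most the number of members of the multiset which were never drawn. That number has mean at most $n/e$, and moves by at most 1 when one draw changes. Now use $\mathbb P(\widetilde\Theta>x)\le\alpha+\mathbb P(\Theta>x)$, with Markov's inequality for the first bound and bounded differences for the second.

(c) Condition on the number $n_0$ of bystanders and on the vector $c=(c_v)$ of row counts among the others. The bystanders' counts are uniform over all ways of writing $n_0$ as an ordered sum of $M$ non-negative integers. So the vector of total counts is uniform on

$$\mathcal L=\Big\{z\in\mathbb Z^M:z\ge c,\ \sum_vz_v=n\Big\}.$$

Its probability function on $\mathcal L$ satisfies

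$$P(z)=\binom{n_0+M-1}{M-1}^{-1}\ \ge\ e^{-M^2/n_0}\,\frac{(M-1)!}{n_0^{M-1}}.$$

For the contagion-free rival, let the environment consist of $(n_0,c,\pi)$ with the same law. Draw all $n$ rows independently from $w=(c+n_0\pi)/n$. Given $(n_0,c)$, the vector $w$ is uniform on a sub-simplex of relative volume $(n_0/n)^{M-1}$. Averaging a multinomial probability over the whole simplex gives $\binom{n+M-1}{M-1}^{-1}$. So the rival's counts satisfy

$$P'(z)\ \le\ \Big(\frac n{n_0}\Big)^{M-1}\binom{n+M-1}{M-1}^{-1}\ \le\ \frac{(M-1)!}{n_0^{M-1}}.$$

It follows that the total variation distance between $P$ and $P'$ is at most $M^2/n_0+P'(\mathcal L^c)$.

Given $\pi$, the rival's count $z_v$ has mean $c_v+n_0\pi_v$ and variance at most $n$. The density of $\pi_v$ is at most $M$. By Chebyshev's inequality,

$$P'(z_v<c_v)\le M\int_0^\infty\min\Big\{1,\frac n{n_0^2u^2}\Big\}\,du=\frac{2M\sqrt n}{n_0}.$$

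Summing over $v$, the distance is at most $3M^2\sqrt n/n_0$. By Chebyshev's inequality again, $n_0\ge n/(2\log n)$ except with probability $O(\log n/n)$. This gives the stated rate for the counts.

Both arrays are exchangeable, so the same bound holds for the arrays. Finally, form the rival's ties from its traits by $q$, as in (a), which leaves the distance unchanged. ∎

## 5 Conclusion: Testing All the Neutral Models at Once

Shalizi and Thomas closed by asking advocates of contagion to construct strong neutral models and show that the data defeat them. The drawback of that program is that a skeptic can always propose one more model. The replication inequality holds for every contagion-free model of independently drawn people, so a single violation answers all of them. Their pessimism is justified for short panels, and it stops being justified after order $\log n$ waves.

The result has limits. The constant $\delta$ produced by the proof is extremely small in the worst case, and we have defined $\widehat\Theta$ by exhaustive search. Our guarantees of power concern binary, synchronous, one-step dynamics, although validity needs no assumption on the dynamics. We do not know whether condition (ii) can be dropped for nonlinear contagion with unbounded degrees.

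Assumption 1 is also substantive. A sample built to contain both members of every couple violates it, if couples share private shocks. But some such assumption is unavoidable, since any array whatever can be explained by giving each person a separate, predetermined history. Once people are treated as draws from a population, a skeptic who attributes Ben's predictive power to his type is committed to there being other people of that type, and we can check whether they appear.
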